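# A Short Optimality Proof for Tail-Optimized Caching under Exponentially Decaying Beliefs

Claude

*Autonomous unpublished manuscript*

## Abstract

Prompt caching lets an LLM server avoid recomputing a conversation's history, so its eviction policy shapes tail latency. Zhang, Li, Moallemi and Peng (2025) showed that a myopic policy, Expected-Tail-Optimized LRU (ET-LRU), minimizes expected tail excess latency. Their setting is a belief Markov decision process in which caching is optional and all return rates decay at one exponential rate. We give a short proof of this theorem that uses no value function. After rescaling, the score of a block never falls, and the score of an evicted block is frozen until its conversation returns. On every trace, ET-LRU therefore holds the best blocks that any policy could hold. The proof covers heterogeneous turn rates and prompt distributions, and every horizon, initial state and tie-breaking rule.

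We also examine the birth–death process that motivates the belief model. There ET-LRU can be suboptimal. It remains optimal if turn rates are equal and either the latency threshold is zero, or the threshold is an integer and prompt lengths are deterministic.

## 1 Introduction

**Eviction Shapes the Tail.** When a conversation returns to an LLM server, the uncached part of its history must be recomputed before the first token is produced. Zhang et al. [2025] measure the resulting delay by *Tail Excess Latency* (TEL), which charges each request for its uncached blocks beyond a threshold $\xi$. Their policy ET-LRU minimizes the expected charge of the next request only. Their main result, Theorem 2 of their paper, says that this is optimal over any finite horizon in their belief Markov decision process (MDP).

**Challenges of Proving Optimality.** An evicted block cannot be restored until its conversation returns. A choice that is best for the next request might therefore discard a block that the server will want later. A proof has to exclude this.

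**The Existing Approach.** Zhang et al. use backward induction on a Bellman equation. They compare the continuation values of two caches that differ in one eviction, with three cases according to which conversation arrives next. We know of no other proof.

**Our Approach: A Rising Cutoff.** Score each block by its contribution to the ET-LRU objective, and cancel the decay factor that all blocks share. A request then raises the scores of its own conversation and changes no others. Hence the lowest score in the cache, which we call the *cutoff*, never falls. A rejected block scores at most the cutoff. This stays true until its conversation returns, at which point the block is available again. So ET-LRU would gain nothing from being allowed to undo its evictions.

**Results.**

1. With optional caching, ET-LRU minimizes the expected cost of *each* request in the belief MDP (Theorem 1). Summing over requests gives the theorem of Zhang et al. The whole proof is Appendix A, and it uses no outside result.
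2. The belief MDP is not an exact description of the birth–death process that motivates it. For that process, optimality fails in general but holds in the two special cases corresponding to LRU and Tail-Optimized LRU (Theorem 2).

Section 2 reviews earlier work and Section 3 defines the model. Sections 4 and 5 state the two results, and Section 6 concludes. Appendix C treats forced caching with equal turn rates, known prompt lengths and an integer threshold.

## 2 Related Work

**Classic Paging.** Aho et al. [1971] use dynamic programming to justify evicting the least likely page when references are independent and the ranking of pages is fixed. Mattson et al. [1970] describe replacement policies through priority lists. The prototype for our argument is the familiar fact that an LRU cache of size $C$ holds the $C$ most recently used pages.

**Hazard Rates and Decaying Priorities.** Panigrahy et al. [2021, Lemma 1] bound the hits of every non-anticipative policy by those of a rule that always holds the objects of highest hazard rate. Carrasco et al. [2024] develop this for stationary point processes. Such a rule may load objects that were not requested, which is forbidden here. We borrow their method of comparing policies one request at a time.

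Two other ingredients come from cache implementations. LRFU [Lee et al., 2001] exploits the fact that exponential decay preserves the order of unreferenced blocks. GreedyDual-Size [Cao and Irani, 1997] replaces falling priorities by a rising baseline.

**Prompt Caching.** The model, the TEL objective and ET-LRU are due to Zhang et al. [2025]. So is the ranking of blocks by marginal value, which they use to implement the policy. Gao et al. [2026] study more general conversation models and compute the hit ratio of LRU in a mean-field limit.

**Our Work.** We show that in the belief MDP, ET-LRU attains a bound of hazard-rate type on every trace, without loading any unrequested block. This observation replaces the dynamic program.

## 3 The Conversation Model and ET-LRU

We restate the model of Zhang et al. [2025, Section 5 and Appendix B].

**Arrival Trace.** Request $n=1,2,\dots$ arrives at time $t_n$ from conversation $\theta_n$. Its prompt has $q_n$ blocks and its response has $a_n$ blocks, both nonnegative integers. A superscript $n$ denotes a value just after request $n$. Conversation $i$ has history length $L_i^n$ and last-turn time $\tau_i^n\le t_n$. Request $n$ adds $q_n+a_n$ to $L_{\theta_n}$ and sets $\tau_{\theta_n}=t_n$.

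**Caching State.** The cache has integer capacity $C\ge1$ and holds the first $X_i^n$ blocks of conversation $i$. Under *optional caching*, a choice $X^n$ is feasible if

$$
\sum_i X_i^n\le C,\qquad X_{\theta_n}^n\le L_{\theta_n}^n,\qquad X_i^n\le X_i^{n-1}\quad(i\ne\theta_n). \tag{1}
$$

The initial state, at time $t_0$, is any state with finitely many conversations, $X^0\le L^0$ and $\sum_iX_i^0\le C$. Conversations not yet seen have $L_i=X_i=0$.

**Latency Objective.** Fix a real threshold $\xi\ge0$. Request $n$ costs

$$
c_n=\big(L_{\theta_n}^{n-1}+q_n-X_{\theta_n}^{n-1}-\xi\big)^+. \tag{2}
$$

Up to a constant factor, the TEL of $M$ requests is $c_1+\dots+c_M$.

**Belief MDP.** Conversation $i$ has a known turn rate $\bar\lambda_i>0$ and a random prompt length $Q_i$ with known distribution and finite mean. Its belief rate is

$$
\lambda_i^n=\bar\lambda_i\,e^{-\mu(t_n-\tau_i^n)}, \tag{3}
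$$

where $\mu>0$ is common to all conversations. Caching decisions do not affect the trace. Given the history $\mathcal H_n$ through request $n$, each conversation $i$ seen so far satisfies

$$
\mathbb P(\theta_{n+1}=i\mid\mathcal H_n)=\kappa_n\lambda_i^n, \tag{4}
$$

where $\kappa_n>0$ does not depend on $i$. Its prompt is then a fresh draw of $Q_i$. With the remaining probability a new conversation starts. Response lengths have arbitrary distributions.

Zhang et al. compute with $\kappa_n=1/(\lambda_{\rm conv}+\sum_j\lambda_j^n)$, where $\lambda_{\rm conv}$ is the birth rate of conversations. If the rates keep decaying between requests, (4) holds with $\kappa_n=\int_0^\infty e^{-\mu u}\,\mathbb P(t_{n+1}>t_n+u\mid\mathcal H_n)\,du$. The value of $\kappa_n$ plays no role below.

An *online policy* chooses $X^n$ from $\mathcal H_n$, possibly at random. We include past random choices in $\mathcal H_n$.

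**Definition 1 (ET-LRU; Zhang et al., 2025).** After request $n$, ET-LRU chooses any feasible cache $Y$ that minimizes

$$
F_n(Y)=\sum_i\lambda_i^n\,\mathbb E_{Q_i}\big[(L_i^n+Q_i-Y_i-\xi)^+\big], \tag{5}
$$

where the sum is over conversations seen so far.

## 4 Optimality of ET-LRU in the Belief MDP

**Theorem 1 (Optimality of ET-LRU).** *Assume optional caching. On any trace, let $(X^n)$ be the caches of ET-LRU, with arbitrary tie-breaking. Let $(Z^n)$ be any feasible sequence of caches with $Z^0=X^0$. Then*

$$
F_n(X^n)\le F_n(Z^n)\qquad\text{for all }n\ge0. \tag{6}
$$

*Consequently, in the belief MDP, ET-LRU minimizes $\mathbb E[c_n]$ among online policies for every $n$. In particular, it minimizes expected TEL for every horizon and initial state.*

The proof is in Appendix A. It writes (5) in terms of block scores, shows that the cutoff rises, and concludes that no block held only by a competitor scores above the cutoff.

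The three special cases identified by Zhang et al. follow.

- **LRU.** With equal turn rates and $\xi=0$, blocks are ranked by recency alone. So LRU minimizes expected average latency.
- **Tail-Optimized LRU.** With equal turn rates, deterministic prompt lengths and integer $\xi$, blocks beyond position $L_i+Q_i-\xi$ have score zero. The others are ranked by recency. So it is optimal to evict the zero-score blocks first and then follow LRU.
- **Unit pages.** If every history consists of one block and $\xi=0$, it is optimal to evict the conversation with the lowest belief rate.

## 5 ET-LRU in the Birth–Death Process

Zhang et al. motivate (3) by the following process, which we start from an empty system. Conversations are born at rate $\lambda_{\rm conv}$ and make a request at birth. Conversation $i$ then makes requests at Poisson rate $\bar\lambda_i$ until an unobserved exponential death time of rate $\mu$. All clocks and lengths are independent.

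The factor $e^{-\mu u}$ in (3) is the prior probability of surviving for time $u$. It omits the evidence supplied by the conversation's silence during that time, so (4) need not hold in this process. The Bellman equation and the proof of Zhang et al. concern the belief MDP. The next result shows that their theorem must be read in that model, and also that its two principal special cases carry over.

**Theorem 2 (Birth–Death Dynamics).** *Consider the birth–death process with optional caching.*

1. *Suppose all turn rates are equal. Suppose also that either $\xi=0$, or $\xi$ is an integer and each $Q_i$ is deterministic. Then ET-LRU minimizes $\mathbb E[c_n]$ among online policies for every $n$.*
2. *There is an instance with unequal turn rates, random prompts, $C=1$ and $M=3$ in which ET-LRU does not minimize expected TEL. This remains true if exact posterior rates replace (3).*

Appendix B gives the proof.

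## 6 Future Directions and Conclusions

ET-LRU is optimal in the belief MDP because scores never fall, and a score rises only when its block is available for caching. In the birth–death process, idle conversations can change order in the ranking, so an evicted block can become desirable while it is unavailable. We leave open the optimal policy for that process outside the cases in Theorem 2.

# Appendix

## A Proof of Theorem 1

**Step one: Scores.** Identify a cache $Y$ with the set of blocks $\{(i,b):1\le b\le Y_i\}$. Define

$$
s_n(i,b)=\bar\lambda_i\,e^{\mu\tau_i^n}\;\mathbb E_{Q_i}\big[\min\{1,(L_i^n+Q_i-\xi-b+1)^+\}\big]. \tag{7}
$$

Since $(z+1)^+-z^+=\min\{1,(z+1)^+\}$, telescoping over $b$ gives

$$
F_n(Y)=F_n(0)-e^{-\mu t_n}\sum_{\beta\in Y}s_n(\beta). \tag{8}
$$

Scores are nonnegative and nonincreasing in $b$. They change only when their own conversation is served. They cannot fall then, because $\tau_i$ and $L_i$ do not fall.

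**Step two: The cutoff rises.** The *candidates* at step $n$ are the blocks of $X^{n-1}$ and all blocks in the updated history of $\theta_n$. A candidate outside $X^n$ is *rejected*. Let the *cutoff* $v_n$ be the lowest score $s_n$ in $X^n$ if $|X^n|=C$, and $0$ otherwise.

Take the $C$ best candidates, breaking ties toward smaller $b$, or all candidates if there are fewer. They form a prefix of each conversation, so they are a feasible cache. By (8), $X^n$ therefore has the largest total score among all sets of at most $C$ candidates. Hence

$$
s_n(\beta)\le v_n\quad\text{for every block }\beta\text{ rejected at step }n. \tag{9}
$$

It follows that $v_{n-1}\le v_n$. Indeed, if $v_{n-1}>0$, then $X^{n-1}$ consists of $C$ blocks, each with $s_n\ge v_{n-1}$. Either $X^n=X^{n-1}$, or one of these blocks is rejected and (9) applies.

**Step three: Comparison.** Let $\beta\in Z^n\setminus X^n$. The competitor either held $\beta$ initially or loaded it when its conversation was served. In both cases $\beta$ was a candidate at some step $m\le n$. Take the last such $m$. Then $\beta$ was rejected at step $m$, and its conversation has not been served since. Thus

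$$
s_n(\beta)=s_m(\beta)\le v_m\le v_n. \tag{10}
$$

Either $v_n=0$ or $|X^n|=C\ge|Z^n|$. In both cases,

$$
\sum_{\beta\in Z^n\setminus X^n}s_n(\beta)\;\le\;v_n\,|Z^n\setminus X^n|\;\le\;v_n\,|X^n\setminus Z^n|\;\le\sum_{\beta\in X^n\setminus Z^n}s_n(\beta). \tag{11}
$$

By (8), this proves (6).

Finally, run ET-LRU and any online policy on the same random trace. By (2) and (4), a policy holding $Y$ after request $n$ has

$$
\mathbb E[c_{n+1}\mid\mathcal H_n]=\kappa_nF_n(Y)+r_n,
$$

where $r_n$ is the contribution of new conversations and does not depend on $Y$. Apply (6), take expectations, and sum over $n=0,\dots,M-1$. ∎

## B Proof of Theorem 2

Consider a conversation with turn rate $\bar\lambda$. The gap between one turn and the next, taken to be infinite if the conversation dies first, has density $\bar\lambda e^{-(\bar\lambda+\mu)u}$ on $(0,\infty)$. Its hazard rate is therefore

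$$
h(u)=\frac{\bar\lambda(\bar\lambda+\mu)}{\bar\lambda+\mu e^{(\bar\lambda+\mu)u}},
$$

which decreases in $u$. The posterior probability that the conversation is alive after a silence of length $u$ is $h(u)/\bar\lambda$.

**Part 1.** Under either hypothesis, the expectation in (7) is $0$ or $1$ for every $b\le L_i^n$. In the first case the block has score zero and saves nothing on the next request. In the second it has score $\bar\lambda e^{\mu\tau_i^n}$, and its expected saving is

$$
\mathbb P(\theta_{n+1}=i\mid\mathcal H_n)=\int_0^\infty h(t_n+u-\tau_i^n)\,\mathbb P(t_{n+1}>t_n+u\mid\mathcal H_n)\,du,
$$

by independence of the conversations. The second factor in the integrand is common to all $i$. So a more recent conversation has at least as large a saving.

Given $\mathcal H_n$, the expected saving of a block $\beta$ is thus $\varphi(s_n(\beta))$ for a nondecreasing function $\varphi$ with $\varphi(0)=0$. Inequality (10) holds on every trace. Hence (11) remains valid with $\varphi(s_n)$ and $\varphi(v_n)$ in place of $s_n$ and $v_n$. So ET-LRU saves at least as much as any online policy on request $n+1$, in expectation.

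**Part 2.** Take $C=\xi=\mu=\lambda_{\rm conv}=1$, and let all responses have length zero. Number conversations in order of birth. Conversation 2 has turn rate $8$, and its prompts have length $1$ with probability $1/7$ and length $0$ otherwise. Every other conversation has turn rate $1$ and prompts of length $1$.

Let $E_\varepsilon$ be the event that the first two requests are the births of conversations 1 and 2, both prompts have length $1$, and $t_2-t_1<\varepsilon$. It has positive probability.

On $E_\varepsilon$, ET-LRU caches block $(1,1)$ after the first request. After the second it chooses between $(1,1)$ and $(2,1)$. Block $(i,1)$ saves one unit exactly when $i$ makes the next request and its prompt has length $1$. ET-LRU values $(1,1)$ at no more than $1$ and values $(2,1)$ at $8/7$, whether it uses (3) or the exact posterior rates. So it keeps $(2,1)$.

Suppose conversation 1 is alive at $t_2$. Turns, deaths and births then occur at total rate $9+2+1=12$. Conversation $i\in\{1,2\}$ makes the third request if its turn is the first event, or if the other conversation dies first and its turn is the next event. These probabilities are

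$$
p_1=\frac1{12}+\frac1{12}\cdot\frac13=\frac19,\qquad
p_2=\frac8{12}+\frac1{12}\cdot\frac8{10}=\frac{11}{15}.
$$

Keeping $(1,1)$ saves $p_1=11/99$ in expectation. Keeping $(2,1)$ saves only $p_2/7=11/105$.

On $E_\varepsilon$, the posterior probability that conversation 1 is alive tends uniformly to $1$ as $\varepsilon\to0$. So the strict inequality persists for small $\varepsilon$. The policy that follows ET-LRU, except that it keeps $(1,1)$ on $E_\varepsilon$, has strictly smaller expected TEL over three requests. ∎

## C Extension to Forced Caching

*Forced caching* adds the requirement $X_{\theta_n}^n=L_{\theta_n}^n$ to (1). We assume the arriving history always fits in the cache. Zhang et al. [2025, Appendix C] state, without a separate proof, that ET-LRU remains optimal for equal turn rates and known prompt lengths. We prove this for integer $\xi$, where the policy reduces to Tail-Optimized LRU.

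**Proposition 1.** *Consider the belief MDP with forced caching, equal turn rates and integer $\xi$. Suppose the next prompt length $Q_i$ of each conversation is known and changes only when $i$ is served. Then ET-LRU minimizes $\mathbb E[c_n]$ among online forced-caching policies for every $n$.*

*Proof.* It suffices to prove (6). Call a block $(i,b)$ *useful* if $b\le\min\{L_i,L_i+Q_i-\xi\}$. By (7), useful blocks have positive scores ordered by recency, and all other blocks of a history score zero. So ET-LRU keeps the arriving history and as many other useful candidates as fit, most recent first.

As in Appendix A, any $\beta\in Z^n\setminus X^n$ was rejected at some step $m\le n$, and its conversation has not been served since. If no useful block has been rejected by step $n$, every such $\beta$ scores zero and (6) follows.

In general, $\beta$ scores no more than any useful block $\gamma\in X^n$. Either the conversation of $\gamma$ was served at step $m$ or later, or $\gamma$ was preferred to $\beta$ at step $m$ and neither score has changed. So it remains to compare the numbers $u_n$ and $z_n$ of useful blocks in $X^n$ and $Z^n$. We show that, from the first rejection of a useful block onward,

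$$
u_n\ge\max\{z_n,\;C-\xi\}. \tag{12}
$$

Put $\ell=L_{\theta_n}^n$. Let $w$ and $w'$ count the useful blocks in the history of $\theta_n$ before and after request $n$. Let $x\le w$ count those of the former that lie in $X^{n-1}$. Then $w'\ge\ell-\xi$, and

$$
u_n=w'+\min\{u_{n-1}-x,\;C-\ell\},\qquad z_n\le w'+\min\{z_{n-1},\;C-\ell\}.
$$

If the first minimum equals $C-\ell$, then (12) holds. This happens whenever a useful block is rejected, which starts the induction.

Now assume (12) at step $n-1$. If $w>0$, then $\ell\ge w+\xi$. Hence $u_{n-1}-x\ge C-\xi-w\ge C-\ell$, and the first minimum again equals $C-\ell$. If $w=0$, then $x=0$. The displayed formulas then give $u_n\ge z_n$ and $u_n\ge\min\{u_{n-1},C-\xi\}=C-\xi$. ∎
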